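# WEAKLY CLOSED CHEBYSHEV SETS IN SMOOTH REFLEXIVE BANACH SPACES ARE CONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every weakly closed Chebyshev set in a smooth reflexive Banach space is convex. No Kadec–Klee property, uniform smoothness, or boundedness is assumed. It follows that the nonempty closed convex subsets of a Banach space are exactly its weakly closed Chebyshev sets if and only if the space is reflexive, strictly convex, and smooth. We also prove the convexity of weak* closed Chebyshev sets in smooth dual spaces, and of boundedly weakly compact Chebyshev sets in normed spaces with strictly convex dual. These results come from an analogue of the Klee–Saint Raymond theorem in which linear perturbations are replaced by translates and dilates of a convex kernel.

**Key words.** convexity, Chebyshev sets, smooth norms, proximal mappings, inf-convolution

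**AMS subject classifications.** 41A65, 46B20, 52A41, 26B25

## 1. Introduction.

A subset $M$ of a normed space $X$ is a *Chebyshev set* if, for every $x\in X$, the set $P_M(x)$ of points of $M$ nearest to $x$ is a singleton. In Euclidean space these are the nonempty closed convex sets. Klee carried this description to infinite dimensions as follows.

**THEOREM 1** (see [11]). *In a uniformly convex and uniformly smooth Banach space, every weakly closed Chebyshev set is convex.*

Weak closedness cannot be omitted: Bardamov and Skvortsov [4] have recently constructed a nonconvex Chebyshev set in every infinite-dimensional Hilbert space. We determine what Klee's characterization requires of the space.

Vlasov proved that a Chebyshev set with continuous metric projection is convex in a Banach space with strictly convex dual (see [17]). This gives the conclusion of Theorem 1 in smooth reflexive spaces with the Kadec–Klee property. He also obtained it in uniformly smooth spaces [16]. Both hypotheses imply the semi-Kadec–Klee condition studied by Megginson [12], which fails for some smooth and strictly convex renormings of $\ell_2$ (Example 14). For bounded sets, Kanellopoulos [10] showed that weakly compact Chebyshev sets are convex in a class of Banach spaces containing the smooth ones. Surveys are given in [2], [3]. To our knowledge, the case of arbitrary weakly closed sets in arbitrary smooth reflexive spaces has not been settled before. We prove the following.

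**THEOREM 2.** *Let $X$ be a real Banach space.*

(a) *Suppose that $X$ is reflexive and smooth, and let $M\subseteq X$ be nonempty and sequentially weakly closed. If $P_M(x)$ is convex for all $x$ in a convex dense subset of $X$, then $M$ is convex.*

(b) *The nonempty closed convex subsets of $X$ are exactly its weakly closed Chebyshev sets if and only if $X$ is reflexive, strictly convex, and smooth.*

The form of statement (a) comes from Saint Raymond [14]. He showed that a function whose linear perturbations are all weakly inf-compact is convex, provided that their argmin sets are convex for a convex dense set of slopes. Correa, Hantoute, and Pérez-Aros [7] extended this to locally convex spaces through the formula $f^{**}=f\Box\sigma_{\operatorname{dom}f^*}$; see also [13]. These results apply to nearest points in Hilbert space because there a translate of the squared norm differs from the squared norm by an affine function. No such identity is available for other norms.

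We keep from [7] the idea of working first with a compact convex set of slopes, but we perturb $f$ by translates of a convex kernel. A fixed point argument, in the tradition of [14] and [17], is carried out on the set of slopes. It uses only weak semicontinuity properties of the minimizers, which is why no Kadec–Klee condition appears. We obtain an inversion formula for inf-convolution that needs no smoothness (Theorem 8), and then our main result, a convexity theorem for functions (Theorem 11). Theorem 2 and its nonreflexive versions follow from the latter (Corollary 12).

## 2. Notation and auxiliary results.

Throughout, $X$ is a real normed space with closed unit ball $B$. We fix a norm-closed subspace $Y$ of $X^*$, with closed unit ball $B_Y$, such that
$$\|x\|=\sup_{x^*\in B_Y}\langle x^*,x\rangle\qquad\forall x\in X,$$
and write $w$ for the topology $\sigma(X,Y)$. The two cases of interest are $Y=X^*$, where $w$ is the weak topology, and $X=Y^*$, where it is the weak* topology. Topological terms without a prefix refer to the norms. The space $X$ is *smooth* if its norm is Gâteaux differentiable away from $0$. A set $A\subseteq X$ is *boundedly $w$-compact* if $A\cap rB$ is $w$-compact for every $r>0$.

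For $f:X\to\mathbb R\cup\{+\infty\}$, the symbols $\operatorname{dom}f$ and $[f\le\alpha]$ denote the domain and the sublevel sets. The conjugate $f^*$ and the biconjugate $f^{**}$ are taken in the duality between $X$ and $Y$. We write $I_A$ for indicator functions, $\sigma_A$ for support functions, and
$$(f\Box g)(x):=\inf_{y\in X}\{f(y)+g(x-y)\}.$$
Lower semicontinuous is abbreviated as lsc.

A nonempty compact Hausdorff space is *acyclic* if its reduced Čech cohomology $\tilde H^*$ with rational coefficients vanishes. Subsets of $X$ carry the topology $w$ for this purpose. Nonempty convex $w$-compact sets are contractible, hence acyclic.

**Definition 3.** *A pair $(f,g)$ is admissible if*

(i) *$f:X\to\mathbb R\cup\{+\infty\}$ is proper and has boundedly $w$-compact sublevel sets;*

(ii) *$g:X\to\mathbb R$ is convex, $w$-lsc, and bounded on bounded sets;*

(iii) *$\operatorname{dom}f^*$ meets $\Omega:=\operatorname{int}(\operatorname{dom}g^*)$, the interior being taken in $Y$.*

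*For such a pair we put $g_0:=\sigma_{\operatorname{dom}g^*}$ and, for $\lambda>0$,*
$$g_\lambda(x):=\lambda g(x/\lambda),\qquad P_\lambda(x):=\operatorname{argmin}\{f+g_\lambda(x-\cdot)\}.$$
*We call $\lambda>0$ an acyclic parameter if $P_\lambda(x)$ is acyclic for all $x$ in some convex dense subset of $X$, which may depend on $\lambda$.*

The model case is $g=\frac12\|\cdot\|^2$ and $f=I_M$, with $M$ nonempty and boundedly $w$-compact. Then $\Omega=Y$ and $P_\lambda=P_M$ for every $\lambda>0$.

Take $x_0^*\in\operatorname{dom}f^*\cap\Omega$, and replace $f$ by $f-x_0^*+f^*(x_0^*)$ and $g$ by $g-x_0^*$. This preserves admissibility and the sets $P_\lambda(x)$. It subtracts $x_0^*$ from every $g_s$, $s\ge0$, and one fixed affine function from every $f\Box g_s$. The hypotheses and conclusions of Theorems 8 and 11 are unaffected. In the proofs of these theorems, and in all lemmas and propositions, we therefore assume that $(f,g)$ is admissible and that
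$$f\ge0,\qquad 0\in\Omega. \tag{1}$$

Since $Y$ is complete, a proper lsc convex function on $Y$ is continuous on the interior of its domain. Thus $g^*$ is continuous on $\Omega$. Bounding it on a ball around $x^*\in\Omega$, we find $\delta,C>0$, depending on $x^*$, such that
$$g-x^*\ge\delta\|\cdot\|-C. \tag{2}$$
Moreover,
$$g_s(x)=\sup_{x^*\in\Omega}\{\langle x^*,x\rangle-sg^*(x^*)\}\qquad\forall s\ge0,\ x\in X. \tag{3}$$
Indeed, this holds with $\operatorname{dom}g^*$ in place of $\Omega$, because $g=g^{**}$. For $x^*\in\operatorname{dom}g^*$ and $0\le\theta<1$ we have $\theta x^*\in\Omega$ and $g^*(\theta x^*)\le\theta g^*(x^*)+(1-\theta)g^*(0)$, so the two suprema agree.

We shall use three classical facts. The first is the Fenchel duality theorem [19, section 2.8], the second is Browder's selection by a partition of unity [6], and the third is the Vietoris–Begle theorem [15, section 6.9].

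**LEMMA 4.**

(a) *If $Y=X^*$ and $h_1,h_2:X\to\mathbb R$ are convex and continuous, then $(h_1+h_2)^*=h_1^*\Box h_2^*$, and the infimum on the right is attained.*

(b) *Let $Z$ be a compact Hausdorff space, $E$ a convex subset of a normed space, and $U\subseteq Z\times E$. Suppose that every set $\{e:(z,e)\in U\}$ is nonempty and convex and that every set $\{z:(z,e)\in U\}$ is open. Then $U$ contains the graph of a continuous map from $Z$ into the convex hull of a finite subset of $E$.*

(c) *A continuous surjection between compact Hausdorff spaces whose fibers are acyclic induces an isomorphism in Čech cohomology.*

The next lemma contains all the continuity of $P_\lambda$ that we need.

**LEMMA 5.** *Given $\lambda,r>0$, there is a bounded $w$-compact set $K$ such that $\emptyset\ne P_\lambda(x)\subseteq K$ for all $x\in rB$. The graph of $P_\lambda$ over $rB$ is closed in $(rB,\|\cdot\|)\times(K,w)$.*

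*Proof.* Fix $y_0\in\operatorname{dom}f$, and choose $\beta>0$ with $f(y_0)+g_\lambda(x-y_0)\le\beta$ for all $x\in rB$. By (1) and (2) we have $g_\lambda\ge\delta\|\cdot\|-\lambda C$. Hence, for $x\in rB$, every $y$ with $f(y)+g_\lambda(x-y)\le\beta$ belongs to
$$K:=[f\le\beta+\lambda C]\cap\big(r+\delta^{-1}(\beta+\lambda C)\big)B.$$
The function $(x,y)\mapsto f(y)+g_\lambda(x-y)$ is lsc on $(rB,\|\cdot\|)\times(K,w)$, so $P_\lambda(x)\ne\emptyset$. Since $g_\lambda$ is continuous, for each $y'\in\operatorname{dom}f$ the inequality
$$f(y)+g_\lambda(x-y)\le f(y')+g_\lambda(x-y')$$
defines a closed subset of this product. The graph is the intersection of these sets. ∎

We end this section with the reduction to a compact set of slopes. The corresponding step in [7, Theorem 8] uses polytopes and epi-pointedness. Our functions need not be epi-pointed, so we adapt the proof of the Banach–Dieudonné theorem instead.

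**LEMMA 6.** *Let $s\ge0$, $c\in X$, and $\alpha\in\mathbb R$ satisfy $\alpha<(f\Box g_s)(c)$. Then there is a compact convex set $T$ with $0\in T\subseteq\Omega$ and*
$$f(y)+\max_{x^*\in T}\{\langle x^*,c-y\rangle-sg^*(x^*)\}>\alpha\qquad\forall y\in X.$$

*Proof.* For $x^*\in\Omega$ put
$$\ell_{x^*}(y):=f(y)+\langle x^*,c-y\rangle-sg^*(x^*).$$
These functions have boundedly $w$-compact sublevel sets. Choose $\delta,C>0$ such that $\delta B_Y\subseteq\Omega$ and $g^*\le C$ on $\delta B_Y$. Then choose $\rho>0$ with $\delta\rho>\alpha+sC$.

We construct finite sets $F_n\subseteq\Omega$, with $0\in F_0$ and $F_n\subseteq(\delta/n)B_Y$ for $n\ge1$, such that
$$L_n:=\{y:\ell_{x^*}(y)\le\alpha\ \ \forall x^*\in F_0\cup\dots\cup F_n\}$$
does not meet $c+(n+1)\rho B$.

By (3), the $w$-compact set $[\ell_0\le\alpha]\cap(c+\rho B)$ is covered by the relatively open sets $[\ell_{x^*}>\alpha]$, $x^*\in\Omega$. The slopes of a finite subcover, together with $0$, form $F_0$.

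Let $n\ge1$. Each $y$ in the $w$-compact set $L_{n-1}\cap(c+(n+1)\rho B)$ satisfies $\|c-y\|>n\rho$. Hence some $x^*\in(\delta/n)B_Y$ has $\langle x^*,c-y\rangle>\delta\rho$, and then $\ell_{x^*}(y)>\delta\rho-sC>\alpha$. A finite subcover gives $F_n$.

The set $\bigcup_nF_n$ is a compact subset of the open convex set $\Omega$. Its closed convex hull $T$ is therefore compact and contained in $\Omega$. Since $\bigcap_nL_n=\emptyset$, the set $T$ has the required property. ∎

## 3. The characterization of convexity by proximal sets.

Acyclicity enters only through the following proposition. However a center is assigned continuously to each slope, some slope is optimal against a minimizer for its own center. The topological step is the coincidence principle of Eilenberg and Montgomery [8]; we include its proof because our compact spaces need not be metrizable.

**PROPOSITION 7.** *Let $\lambda$ be an acyclic parameter and $c\in X$. Let $T\subseteq Y$ be nonempty, compact, and convex, let $\gamma:T\to\mathbb R$ be convex and continuous, and let $\xi:T\to X$ be continuous. Then there are $x^*\in T$ and $y\in P_\lambda(\xi(x^*))$ such that*
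$$\langle x^*,c-y\rangle-\gamma(x^*)=\max_{u^*\in T}\{\langle u^*,c-y\rangle-\gamma(u^*)\}.$$

*Proof.* Let $D$ be a convex dense set on which $P_\lambda$ has acyclic values. Take $K$ from Lemma 5, with $r:=1+\max_T\|\xi\|$, and give it the topology $w$. Since $K$ is bounded,
$$h(x^*,y):=\langle x^*,c-y\rangle-\gamma(x^*)$$
is continuous on $T\times K$. So $H(y):=\max_{x^*\in T}h(x^*,y)$ is continuous on $K$.

Fix $j\ge1$. As $h$ is concave in its first variable, Lemma 4(b) provides a polytope $\Delta\subseteq T$ and a continuous map $\beta:K\to\Delta$ with
$$h(\beta(y),y)>H(y)-1/j\qquad\forall y\in K.$$
The same lemma provides a continuous map $\zeta:\Delta\to D$ with $\|\zeta-\xi\|<1/j$ on $\Delta$. By Lemma 5, the set
$$\Gamma:=\{(x^*,y)\in\Delta\times K:y\in P_\lambda(\zeta(x^*))\}$$
is compact. The projection $\pi:\Gamma\to\Delta$ is onto and has acyclic fibers.

We claim that $x^*=\beta(y)$ for some $(x^*,y)\in\Gamma$. This is clear if $\Delta$ is a point. Otherwise, identify $\Delta$ by a homeomorphism with a Euclidean ball of dimension $n\ge1$, with boundary $S$, and suppose that the claim fails. Let $R(x^*,y)\in S$ be the point at which the half-line from $\beta(y)$ through $x^*$ leaves the ball. Then $R:\Gamma\to S$ is continuous and equals $\pi$ on $\Gamma_0:=\pi^{-1}(S)$. Consequently
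$$\pi^*:\tilde H^{n-1}(S)\to\tilde H^{n-1}(\Gamma_0)$$
factors through $\tilde H^{n-1}(\Gamma)$. By Lemma 4(c), this map is an isomorphism and $\tilde H^{n-1}(\Gamma)=0$. This contradicts $\tilde H^{n-1}(S)\ne0$, and the claim follows.

For every $j$ we thus have $x_j^*\in T$, $x_j\in rB$, and $y_j\in P_\lambda(x_j)$ such that
$$\|x_j-\xi(x_j^*)\|<1/j,\qquad h(x_j^*,y_j)>H(y_j)-1/j.$$
Let $(x^*,y)$ be a cluster point of $(x_j^*,y_j)$ in $T\times K$. Then $h(x^*,y)=H(y)$, and $y\in P_\lambda(\xi(x^*))$ by Lemma 5. ∎

A first consequence is that, at an acyclic parameter, inf-convolution with the kernel can be undone.

**THEOREM 8.** *Let $(f,g)$ be admissible and let $\lambda$ be an acyclic parameter. Then, for all $0\le s<\lambda$ and $c\in X$,*
$$(f\Box g_s)(c)=\sup_{x\in X}\{(f\Box g_\lambda)(x)-g_{\lambda-s}(x-c)\}. \tag{4}$$

*Proof.* By (3), $g_\lambda(x-y)\le g_s(c-y)+g_{\lambda-s}(x-c)$. This gives the inequality $\ge$ in (4).

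For the converse, take a real number $\alpha<(f\Box g_s)(c)$, the set $T$ of Lemma 6, and $\varepsilon>0$. By Lemma 4(b) there is a continuous map $z:T\to X$ with
$$g(z(x^*))+g^*(x^*)-\langle x^*,z(x^*)\rangle<\varepsilon\qquad\forall x^*\in T.$$
Apply Proposition 7 with $\gamma:=sg^*$ and $\xi:=c+(\lambda-s)z$. For the resulting $x^*$ and $y$, and for $x:=\xi(x^*)$, we get
$$\begin{aligned}
(f\Box g_\lambda)(x)&=f(y)+g_\lambda(x-y)\\
&\ge f(y)+\langle x^*,c-y\rangle-sg^*(x^*)+(\lambda-s)\big(\langle x^*,z(x^*)\rangle-g^*(x^*)\big)\\
&>\alpha+g_{\lambda-s}(x-c)-(\lambda-s)\varepsilon.
\end{aligned}$$
Since $\alpha$ and $\varepsilon$ are arbitrary, (4) follows. ∎

For $g=\frac12\|\cdot\|^2$ on a Hilbert space and $s=0$, formula (4) exhibits $f+\frac1{2\lambda}\|\cdot\|^2$ as a supremum of affine functions, which is the conclusion of Saint Raymond's theorem for this function. In general, (4) says that the Hopf–Lax evolution $s\mapsto f\Box g_s$ can be run backward from time $\lambda$. For the link between reversibility and regularity in finite dimensions, see [5].

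Vlasov showed that boundedly compact sets with acyclic sets of nearest points in a Banach space are suns (see [17]). The next corollary is a counterpart under weak compactness; in his terminology, it says that $M$ is a $\gamma$-sun. We write $d_M$ for the distance function.

**COROLLARY 9.** *Let $M\subseteq X$ be nonempty and boundedly $w$-compact, with $P_M(x)$ acyclic for all $x$ in a convex dense set. Then*
$$\sup_{\|x-c\|=R}d_M(x)=d_M(c)+R\qquad\forall c\notin M,\ R>0.$$

*Proof.* Apply (4) to $f=I_M$ and $g=\frac12\|\cdot\|^2$, with $s:=d_M(c)>0$ and $\lambda:=s+R$. Its left-hand side is $s/2$. Writing $r:=\|x-c\|$, we have $d_M(x)\le s+r$, and so
$$\frac{d_M(x)^2}{2\lambda}-\frac{r^2}{2R}\le\frac{(s+r)^2}{2\lambda}-\frac{r^2}{2R}=\frac s2-\frac{s(r-R)^2}{2\lambda R}.$$
A maximizing sequence $(x_n)$ in (4) therefore satisfies $\|x_n-c\|\to R$ and $d_M(x_n)\to s+R$. Rescaling $x_n-c$ to have norm $R$ does not change the latter limit. ∎

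We now bring in smoothness. The difficulty is that Gâteaux differentiability need not be uniform on weakly compact sets. We obtain uniformity on the norm-compact set of slopes instead, by optimizing the base point before passing to the limit. The penalty $p$ below serves to make a minimum attained in nonreflexive spaces.

**PROPOSITION 10.** *Let $p:X\to[0,+\infty]$ be sublinear with $p(0)=0$, and assume one of the following:*

(a) *$Y=X^*$, $g^*$ is strictly convex on $\Omega$, and $p=0$;*

(b) *$g$ is Gâteaux differentiable, and $p$ is $w$-lsc with boundedly $w$-compact sublevel sets.*

*Let $T\subseteq\Omega$ be compact, $v\in X$, and $\varepsilon>0$. Then for every sufficiently large $\lambda$ there is a continuous map $\eta:T\to X$ such that, for all $x^*\in T$ and $u\in X$,*
$$\frac{g_\lambda(\eta(x^*)+v)+g_\lambda(\eta(x^*)-v)}2-g_\lambda(\eta(x^*)-u)\le\langle x^*,u\rangle+p(u)+\varepsilon. \tag{5}$$

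*Proof.* Put
$$\mu(x^*):=\inf_{z\in X}\{g(z)-\langle x^*,z\rangle+p(-z)\}. \tag{6}$$
The function $-\mu$ is convex and lsc on $Y$, and $-g(0)\le-\mu\le g^*$. Hence $\mu$ is finite and continuous on $\Omega$. For $t\ge0$ and $x^*\in\Omega$ define
$$\begin{aligned}
E(t,z,x^*)&:=\tfrac12\big(g(z+tv)+g(z-tv)\big)-\langle x^*,z\rangle+p(-z)-\mu(x^*),\\
e(t,x^*)&:=\inf_{z\in X}E(t,z,x^*).
\end{aligned}$$
The function $E$ is nonnegative and jointly convex in $(t,z)$. Thus $e(\cdot,x^*)$ is finite and convex, with $e(0,x^*)=0$, and $e(t,x^*)/t$ is nondecreasing in $t>0$. Also, $e(t,\cdot)$ is upper semicontinuous on $\Omega$, being an infimum of continuous functions. We claim that
$$\lim_{t\downarrow0}\frac{e(t,x^*)}t=0\qquad\forall x^*\in\Omega. \tag{7}$$

In case (b), the function minimized in (6) is $w$-lsc. By (2), each of its sublevel sets is bounded and contained in a sublevel set of $p(-\,\cdot)$. So it attains its minimum at some point $z$, and
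$$e(t,x^*)\le\tfrac12\big(g(z+tv)+g(z-tv)\big)-g(z)=o(t)$$
by the differentiability of $g$ at $z$.

In case (a) we have $\mu=-g^*$. Lemma 4(a), applied to $g(\cdot+tv)$ and $g(\cdot-tv)$ at the point $2x^*$, gives
$$2e(t,x^*)=\max_{u^*\in X^*}\{2t\langle u^*,v\rangle-Q(u^*)\},$$
where
$$Q(u^*):=g^*(x^*+u^*)+g^*(x^*-u^*)-2g^*(x^*).$$
The function $Q$ is convex, nonnegative, and weak* lsc, and $Q(0)=0$. By strict convexity it is positive at all small $u^*\ne0$, hence at all $u^*\ne0$. Since $g^*\ge\|\cdot\|-\sup_Bg$, there is a constant $C'$ with $Q\ge2\|\cdot\|-C'$.

Let $u_t^*$ attain the maximum. Then $Q(u_t^*)\le2t\langle u_t^*,v\rangle$, so $\|u_t^*\|\le C'$ when $2t\|v\|\le1$, and $Q(u_t^*)\to0$ as $t\downarrow0$. The only possible weak* cluster point of $u_t^*$ is therefore $0$. By weak* compactness, $u_t^*\to0$ weak*. As $e(t,x^*)/t\le\langle u_t^*,v\rangle$, this proves (7).

The relatively open sets $\{x^*\in T:e(t,x^*)<\varepsilon t\}$ increase as $t\downarrow0$, and they cover $T$ by (7). By compactness they equal $T$ for all small $t$. Fix such a $t$ and put $\lambda:=1/t$. Lemma 4(b) yields a continuous map $z:T\to X$ with
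$$E(t,z(x^*),x^*)<\varepsilon t\qquad\forall x^*\in T.$$
Write $z=z(x^*)$; note that $p(-z)<+\infty$. We may assume that $p(u)<+\infty$. By (6) and sublinearity,
$$\mu(x^*)\le g(z-tu)-\langle x^*,z\rangle+t\langle x^*,u\rangle+p(-z)+tp(u).$$
Combining the last two inequalities gives
$$\tfrac12\big(g(z+tv)+g(z-tv)\big)-g(z-tu)\le t\big(\langle x^*,u\rangle+p(u)+\varepsilon\big).$$
Multiplying by $\lambda$, we obtain (5) with $\eta:=\lambda z$. ∎

We can now prove the main result.

**THEOREM 11.** *Let $(f,g)$ be an admissible pair with arbitrarily large acyclic parameters. Assume one of the following:*

(a) *$Y=X^*$ and $g^*$ is strictly convex on $\operatorname{int}(\operatorname{dom}g^*)$;*

(b) *$g$ is Gâteaux differentiable and $f^{**}$ has boundedly $w$-compact sublevel sets.*

*Then $f\Box\sigma_{\operatorname{dom}g^*}$ is convex. In particular, if $\operatorname{dom}g^*=Y$, then $f$ is convex.*

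*Proof.* Put $F:=f\Box g_0$. Fix $a,b\in\operatorname{dom}f$, and let
$$c:=\frac{a+b}2,\qquad v:=\frac{b-a}2,\qquad m:=\frac{f(a)+f(b)}2.$$
We first show that
$$F(c)\le m. \tag{8}$$
Take a real number $\alpha<F(c)$ and $\varepsilon\in(0,1)$. By Lemma 6 with $s=0$, there is a compact convex set $T$ with $0\in T\subseteq\Omega$ and
$$f(y)+\sigma_T(c-y)>\alpha\qquad\forall y\in X. \tag{9}$$

In case (a), let $p:=0$. In case (b), let $p$ be $\varepsilon$ times the Minkowski gauge of
$$A:=[f^{**}\le m+1]-c.$$
This set is convex, $w$-closed, and boundedly $w$-compact. It contains $0$ because $f^{**}(c)\le m$. Since $[p\le\varepsilon\tau]=\tau A$ for $\tau>0$, the function $p$ satisfies hypothesis (b) of Proposition 10. For $y\in\operatorname{dom}f$ and $\tau:=1+f(y)\ge1$, convexity gives
$$f^{**}\Big(c+\frac{y-c}\tau\Big)\le\Big(1-\frac1\tau\Big)m+\frac{f(y)}\tau\le m+1.$$
In both cases, then,
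$$p(y-c)\le\varepsilon(1+f(y))\qquad\forall y\in\operatorname{dom}f. \tag{10}$$

Choose an acyclic parameter $\lambda$ so large that Proposition 10 provides a map $\eta$. Apply Proposition 7 with $\gamma:=0$ and $\xi:=c+\eta$. We get $x^*\in T$ and $y\in P_\lambda(c+\eta(x^*))$ such that
$$\langle x^*,c-y\rangle=\sigma_T(c-y)\ge0.$$
Comparing the minimizer $y$ with $a$ and with $b$, and averaging, we find
$$f(y)+g_\lambda\big(\eta(x^*)-(y-c)\big)\le m+\frac{g_\lambda(\eta(x^*)+v)+g_\lambda(\eta(x^*)-v)}2.$$
Now (5), with $u:=y-c$, and (10) give
$$f(y)+\sigma_T(c-y)\le m+2\varepsilon+\varepsilon f(y).$$
Since $\sigma_T(c-y)\ge0$, it follows from (9) that
$$(1-\varepsilon)\alpha\le(1-\varepsilon)\big(f(y)+\sigma_T(c-y)\big)\le m+2\varepsilon.$$
Letting $\varepsilon\downarrow0$ and $\alpha\uparrow F(c)$ proves (8).

Next, take $x_1,x_2\in X$. The sublinearity of $g_0$ and (8) give
$$\begin{aligned}
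F\Big(\frac{x_1+x_2}2\Big)&\le F(c)+g_0\Big(\frac{x_1+x_2}2-c\Big)\\
&\le\frac{f(a)+g_0(x_1-a)}2+\frac{f(b)+g_0(x_2-b)}2.
\end{aligned}$$
Taking the infimum over $a$ and $b$ shows that $F$ is midpoint convex.

Finally, $F$ is lsc. Suppose that $x_n\to x$ and $F(x_n)\le\beta$, and choose $y_n$ with $f(y_n)+g_0(x_n-y_n)\le\beta+1/n$. By (1), $f\ge0$ and $g_0\ge\delta\|\cdot\|$ for some $\delta>0$. Hence $(y_n)$ is a bounded sequence in $[f\le\beta+1]$, and it has a $w$-cluster point $y$. Lower semicontinuity gives $f(y)+g_0(x-y)\le\beta$, so $F(x)\le\beta$. Being lsc and midpoint convex, $F$ is convex.

If $\operatorname{dom}g^*=Y$, then $g_0=I_{\{0\}}$ and $F=f$. ∎

The condition on $f^{**}$ in (b) is automatic when $X=Y^*$, and in particular when $X$ is reflexive. It also holds when $f$ is epi-pointed in the sense of [7], since then $f^{**}-x^*$ is $w$-inf-compact for some $x^*\in Y$ [7, Lemma 3(f)].

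For sets, the theorem takes the following form.

**COROLLARY 12.** *Let $M\subseteq X$ be nonempty and boundedly $w$-compact, with $P_M(x)$ acyclic for all $x$ in a convex dense set. Then $M$ is convex in each of the following cases:*

(a) *$w$ is the weak topology and $X^*$ is strictly convex;*

(b) *$X$ is smooth and the $w$-closed convex hull of $M$ is boundedly $w$-compact.*

*In particular, every weak\* closed Chebyshev set in a smooth dual Banach space is convex.*

*Proof.* Take $f:=I_M$ and $g:=\frac12\|\cdot\|^2$. Then $g^*=\frac12\|\cdot\|^2$ on $Y$, every $\lambda>0$ is an acyclic parameter, and $f^{**}$ is the indicator function of the $w$-closed convex hull of $M$. The function $g^*$ is strictly convex in case (a), and $g$ is Gâteaux differentiable in case (b). So Theorem 11 applies. The last assertion follows from (b) and the Banach–Alaoglu theorem. ∎

*Proof of Theorem 2.* (a) By the Eberlein–Šmulian theorem [9], $M$ is boundedly weakly compact. The sets $P_M(x)$ are nonempty and weakly compact, so they are acyclic whenever they are convex. Corollary 12(b) gives the conclusion.

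(b) It is classical that all nonempty closed convex subsets of a Banach space are Chebyshev if and only if the space is reflexive and strictly convex. For the necessity, one applies James's theorem [9] to closed hyperplanes and considers segments in the unit sphere. We may therefore assume that $X$ has these two properties. If $X$ is smooth, the two classes of sets coincide by (a) and the weak closedness of closed convex sets.

If $X$ is not smooth, we use the standard example (see, e.g., [1, Remark 1.1]). There are a unit vector $z$ and distinct unit functionals $x_1^*,x_2^*$ with $\langle x_i^*,z\rangle=1$. These functionals are linearly independent, so the weakly closed set
$$M:=[x_1^*\le0]\cup[x_2^*\le0]$$
is not convex. For $x\notin M$, the distance to the $i$th half-space is $\langle x_i^*,x\rangle$, and it is attained only at $x-\langle x_i^*,x\rangle z$. When the two distances are equal, these two points coincide. Thus $M$ is Chebyshev. ∎

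In reflexive spaces we can also say exactly which kernels with everywhere finite conjugate detect convexity. For the Euclidean theory of functions with single-valued proximal mappings, see [18].

**COROLLARY 13.** *Let $X$ be reflexive and $Y=X^*$. Let $g:X\to\mathbb R$ be convex and bounded on bounded sets, with $\operatorname{dom}g^*=X^*$. The following are equivalent:*

(a) *$g$ is Gâteaux differentiable;*

(b) *every proper weakly lsc function $f$ that has a continuous affine minorant, and for which $P_\lambda(x)$ is convex for all $\lambda>0$ and $x\in X$, is convex.*

*Proof.* Theorem 11(b) shows that (a) implies (b).

If (a) fails, then $g$ has two subgradients $x^*\pm u^*$ at some point $z$, with $u^*\ne0$. Thus
$$G:=g-g(z)-\langle x^*,\cdot-z\rangle\ge|\langle u^*,\cdot-z\rangle|.$$
The function $f:=x^*+\frac12\sin\langle u^*,\cdot\rangle$ is weakly continuous, has a continuous affine minorant, and is not convex.

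Fix $\lambda>0$ and $x\in X$. Put $y_0:=x-\lambda z$ and $k(y):=\lambda G((x-y)/\lambda)$. Then $k$ is convex, $k(y_0)=0$, and $k(y)\ge|\langle u^*,y-y_0\rangle|$. Up to a constant, $f(y)+g_\lambda(x-y)$ equals
$$k(y)+\tfrac12\big(\sin\langle u^*,y\rangle-\sin\langle u^*,y_0\rangle\big),$$
which lies between $\frac12k(y)$ and $\frac32k(y)$. Hence $P_\lambda(x)=[k\le0]$ is convex, and (b) fails. ∎

The next example shows that Theorem 2 covers norms outside the reach of the Kadec–Klee and uniform smoothness hypotheses, already on $\ell_2$.

**Example 14.** In a smooth space, let $J(x)$ be the derivative of the norm at $x\ne0$. The semi-Kadec–Klee condition asks that
$$x_k\to x\text{ weakly},\quad\|x_k\|\to\|x\|\ne0\quad\Longrightarrow\quad\langle J(x_k),x\rangle\to\|x\|. \tag{11}$$
It holds if the norm is Kadec–Klee or uniformly smooth.

On $\ell_2$, with unit vectors $(e_n)_{n\ge0}$, let $N$ be the norm whose dual norm is given by
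$$N_*(a)^2:=\Big(|a_0|+\Big(\sum_{n\ge1}a_n^2\Big)^{1/2}\Big)^2+\sum_{n\ge1}4^{-n}a_n^2.$$
If $N_*^2$ is affine on a segment, then both summands are. The second forces all $a_n$ with $n\ge1$ to be constant there, and the first then forces $a_0$ to be constant. So $N_*$ is strictly convex and $N$ is smooth. Therefore
$$\|x\|^2=q(x):=N(x)^2+\sum_{n\ge0}4^{-n}x_n^2$$
defines an equivalent norm that is smooth and strictly convex.

Since $N_*$ is monotone in the absolute values of the coordinates, $N(se_0+re_n)$ can be computed by duality in two coordinates. This gives $q(e_0)=2$ and
$$q(se_0+re_n)\to\max\{s^2,r^2\}+s^2\qquad(n\to\infty).$$
For fixed $r>1$, convexity implies that the derivatives with respect to $s$ at $s=1$ converge to $2$. We can thus choose $n_k\uparrow\infty$ such that $x_k:=e_0+(1+1/k)e_{n_k}$ satisfies $q(x_k)\to2$ and $\langle q'(x_k),e_0\rangle\to2$. Then $x_k\to e_0$ weakly and $\|x_k\|\to\|e_0\|$, while
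$$\langle J(x_k),e_0\rangle=\frac{\langle q'(x_k),e_0\rangle}{2\|x_k\|}\to\frac{\|e_0\|}2.$$
So (11) fails.

We finish with two remarks on the hypotheses.

**Remark 15.** In Corollary 12, the convex dense set cannot be replaced by an open dense set, as a two-point subset of a Hilbert space shows. Acyclicity cannot be replaced by connectedness, as a circle in the Euclidean plane shows. In spaces that are not strictly convex, smoothness is not necessary for the convexity of Chebyshev sets; the exact condition in finite dimensions is given in [1].

**Remark 16.** One case is not decided here. Suppose that $X$ is a smooth nonreflexive Banach space whose dual is not strictly convex. By Corollary 12(b), a boundedly weakly compact Chebyshev set in $X$ is convex if and only if its closed convex hull is boundedly weakly compact. We do not know whether the latter is automatic for unbounded sets.

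## REFERENCES

[1] A. R. Alimov, K. S. Ryutin, and I. G. Tsar'kov, *Finite-dimensional spaces where each Chebyshev set is convex*, preprint, arXiv:2612.39305, 2026.

[2] A. R. Alimov and I. G. Tsar'kov, *Geometric Approximation Theory*, Springer Monogr. Math., Springer, Cham, 2021.

[3] V. S. Balaganskii and L. P. Vlasov, *The problem of convexity of Chebyshev sets*, Russian Math. Surveys, 51 (1996), pp. 1127–1190.

[4] I. Bardamov and Y. Skvortsov, *Nonconvex Chebyshev sets in real Hilbert spaces*, preprint, arXiv:2612.13653, 2026.

[5] E. N. Barron, P. Cannarsa, R. Jensen, and C. Sinestrari, *Regularity of Hamilton–Jacobi equations when forward is backward*, Indiana Univ. Math. J., 48 (1999), pp. 385–409.

[6] F. E. Browder, *The fixed point theory of multi-valued mappings in topological vector spaces*, Math. Ann., 177 (1968), pp. 283–301.

[7] R. Correa, A. Hantoute, and P. Pérez-Aros, *On the Klee–Saint Raymond's characterization of convexity*, SIAM J. Optim., 26 (2016), pp. 1312–1321.

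[8] S. Eilenberg and D. Montgomery, *Fixed point theorems for multi-valued transformations*, Amer. J. Math., 68 (1946), pp. 214–222.

[9] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[10] V. Kanellopoulos, *On the convexity of the weakly compact Chebyshev sets in Banach spaces*, Israel J. Math., 117 (2000), pp. 61–69.

[11] V. Klee, *Convexity of Chebyshev sets*, Math. Ann., 142 (1961), pp. 292–304.

[12] R. E. Megginson, *The Semi-Kadec-Klee Condition and Nearest-Point Properties of Sets in Normed Linear Spaces*, Ph.D. thesis, University of Illinois at Urbana-Champaign, 1984.

[13] T. Ruf and B. Schmidt, *Unique minimizers and the representation of convex envelopes in locally convex vector spaces*, preprint, arXiv:2108.05619, 2021.

[14] J. Saint Raymond, *Characterizing convex functions by variational properties*, J. Nonlinear Convex Anal., 14 (2013), pp. 253–262.

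[15] E. H. Spanier, *Algebraic Topology*, McGraw-Hill, New York, 1966.

[16] L. P. Vlasov, *Some theorems on Chebyshev sets*, Math. Notes, 11 (1972), pp. 87–92.

[17] L. P. Vlasov, *Approximative properties of sets in normed linear spaces*, Russian Math. Surveys, 28 (1973), no. 6, pp. 1–66.

[18] X. Wang, *On Chebyshev functions and Klee functions*, J. Math. Anal. Appl., 368 (2010), pp. 293–310.

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
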